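# A Short Proof of the Three-Path Solution for Partial Protection with $q\le\frac12$

Claude

*Autonomous unpublished manuscript*

**Abstract—** A unit demand is partially protected if a fraction $q$ of it can still be routed after any one edge fails. Consider splittable traffic in a directed network with nonnegative linear edge costs, no capacity limits, and two edge-disjoint paths from source to destination. Kuperman, Modiano and Narula-Tam showed that for $q\le\frac12$ it is optimal to place $1-2q$ on a shortest path and $q$ on each path of a shortest disjoint pair. We give a short proof. Capping any feasible allocation at $1-q$ leaves one unit across every cut, and the cost bound is then a linear inequality that needs checking only on $0/1$ flows. The max-flow min-cut theorem is the only network flow result quoted.

## I. INTRODUCTION

A connection that can tolerate a reduced rate during repairs should cost less than one that cannot. Partial protection makes this trade precise by asking that only a fraction $q$ of the demand survive a failure. Graded guarantees of this kind were proposed by Gerstel and Sasaki [2], and were studied with multipath routing in [3]. Minimum-cost reservation of failure-resistant capacity was studied in [4].

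Kuperman, Modiano and Narula-Tam [1] formulated minimum-cost partial protection as a linear program. Their main theorem says that for $q\le\frac12$ a shortest path and a shortest pair of disjoint paths suffice for an optimal solution. Their proof, the only one we know, first argues that optimal solutions have no spare capacity, by exchanging spare capacity for working flow. This step is delicate: the converted capacity must form a flow, and every other failure must remain covered. The problem then becomes a minimum-cost flow problem with edge capacities $1-q$. They trace the successive shortest paths algorithm through its residual graph, distinguish cases according to whether backward edges are used, decompose the output into paths, and identify those paths by a second exchange.

In this paper we keep the threshold $1-q$ from [1], but bound the cost of every feasible allocation directly. A three-line estimate on cuts handles all failures at once, and one linear inequality finishes the proof. No exchange argument, residual graph or minimum-cost flow algorithm is needed. The absence of spare capacity, for positive costs, becomes a corollary.

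Both techniques have precedents. Capping capacities is a standard device for multiroute flows [5], [6], where flows with bounded edge loads are decomposed into systems of disjoint paths; see also [7]. The argument closest to ours is that of Adjiashvili, Hommelsheim, Mühlenthaler and Schaudt [8, proof of Theorem 10]. They bound the integrality gap of a fault-tolerant path problem by rescaling and capping a fractional solution, checking cuts, and applying flow integrality. The cycle argument that we give for integrality is classical [9]. Our contribution is the observation that, for $q\le\frac12$ and the cap $1-q$, these steps lose nothing and yield the exact theorem of [1].

Section II fixes the model, and Section III states the optimization problem and its cut inequalities. Section IV proves the theorem. Section V recovers the factor-two guarantee of [1] for $q>\frac12$.

## II. NETWORK AND PROTECTION MODEL

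Let $G=(V,E)$ be a finite directed graph without loops, with a source $s$ and a destination $t\ne s$. Parallel edges are allowed. All paths run from $s$ to $t$, and *disjoint* means edge-disjoint. We assume that two disjoint paths exist, as they do in the two-connected networks of [1].

Any amount of capacity may be bought on edge $e$ at unit cost $c_e\ge0$. Nonnegativity is implicit in [1], since a negative cost would make the problem unbounded. The demand is scaled to one, traffic may be split among paths, and at most one edge fails.

A *flow of value $v$* is a nonnegative vector on $E$ whose net outflow is $v$ at $s$, $-v$ at $t$, and zero elsewhere. A *cut* is the set of edges leaving a node set that contains $s$ but not $t$. We write $x(C)=\sum_{e\in C}x_e$ and compare vectors edge by edge.

We use the max-flow min-cut theorem [10] in the following form: *for capacities $y\ge0$ and a number $v\ge0$, a flow $g\le y$ of value $v$ exists if and only if $y(C)\ge v$ for every cut $C$.*

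## III. MINIMUM-COST ALLOCATIONS

For $0\le q\le1$, an allocation $x\in\mathbb R_{\ge0}^E$ is *feasible* if it meets two requirements:

- Before a failure, there is a working flow $w\le x$ of value $1$.
- For each edge $e$, there is a protection flow $h\le x$ of value $q$ with $h_e=0$.

Let $T(q)$ be the minimum of $c\cdot x$ over feasible allocations. This is the linear program $LP_{PP}$ of [1], written in terms of the total allocation $x$. The spare capacity is $x-w$.

The working and protection flows must cross every cut. Hence a feasible $x$ satisfies

$$
x(C)\ge1\quad\text{and}\quad x(C\setminus\{e\})\ge q\qquad\text{for every cut } C \text{ and every } e\in C. \tag{1}
$$

## IV. THE OPTIMUM FOR $q\le\frac12$

A feasible allocation need not conserve flow. Lemma 1 shows that it nevertheless contains a unit flow in which no edge is heavily loaded.

**Lemma 1.** *If $0\le q\le\frac12$ and $x$ is feasible, then there is a flow $w\le x$ of value $1$ with $w_e\le1-q$ for every edge $e$.*

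*Proof:* Lower the capacities to $y_e=\min(x_e,1-q)$, and consider a cut $C$.

- If no edge of $C$ was lowered, then $y(C)=x(C)\ge1$ by (1).
- If exactly one edge $e\in C$ was lowered, then $y(C)=(1-q)+x(C\setminus\{e\})\ge1$ by (1).
- If two or more were lowered, then $y(C)\ge2(1-q)\ge1$.

By the max-flow min-cut theorem, there is a flow $w\le y$ of value $1$. ∎

Let $P_0$ be a shortest path, and let $P_1,P_2$ be a pair of disjoint paths of least total cost. The path $P_0$ may overlap the pair in any way. Write $p_i$ for the cost of $P_i$. Lemma 2 interpolates between the cost of one path and the cost of two.

**Lemma 2.** *If $g$ is a flow of value $v\in[1,2]$ with $g_e\le1$ for every edge $e$, then*

$$
c\cdot g\ \ge\ (2-v)\,p_0+(v-1)(p_1+p_2). \tag{2}
$$

*Proof:* The pairs $(g,v)$ in question form a bounded polyhedron, and (2) is a linear inequality in $(g,v)$. It therefore suffices to check (2) at extreme points.

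These are integral. To see this, regard $v$ as the flow on an extra edge from $t$ to $s$, so that flow is conserved at every node. No node then meets exactly one edge with non-integer flow. If any such edges exist, they therefore contain a cycle, ignoring directions. Since all the bounds are integers, a small amount can be pushed around this cycle in either direction, so the point is not extreme.

A $0/1$ flow of value $v$ contains $v$ disjoint paths: walk from $s$ along unused flow edges until reaching $t$, as conservation permits, then delete the walk and repeat. As $c\ge0$, the flow costs at least $p_0$ if $v=1$, and at least $p_1+p_2$ if $v=2$. In both cases this is (2). ∎

The main theorem follows by rescaling.

**Theorem 1** ([1, Theorem 1])**.** *In the model of Section II, let $0\le q\le\frac12$. Sending $1-2q$ along $P_0$ and $q$ along each of $P_1$ and $P_2$, with no spare capacity, is optimal. Thus*

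$$
T(q)=(1-2q)\,p_0+q\,(p_1+p_2). \tag{3}
$$

*Proof:* The three path flows add up to a flow of value $1$ with the stated cost. Any failed edge misses $P_1$ or $P_2$, and that path still carries $q$. So this allocation is feasible.

Now let $x$ be any feasible allocation, and take $w$ from Lemma 1. Apply Lemma 2 to $g=w/(1-q)$, which has value $v=1/(1-q)\in[1,2]$. Multiplying (2) by $1-q$ gives

$$
c\cdot x\ \ge\ c\cdot w\ \ge\ (1-2q)\,p_0+q\,(p_1+p_2). \tag{4}
$$

Hence no feasible allocation is cheaper. ∎

The statement about spare capacity on which the original proof rests [1, Lemma 2] can now be read off. It needs positive costs, because spare capacity on an edge of cost zero is free.

**Corollary 1.** *If $0\le q\le\frac12$ and all costs are positive, then no optimal solution has spare capacity.*

*Proof:* If $x$ is optimal, equality holds in (4), so $x=w$ and $x_e\le1-q$ for all $e$. The argument for (4) then applies to every working flow $w'\le x$, and gives $x=w'$. ∎

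## V. CONSEQUENCE FOR $q>\frac12$

The range of Theorem 1 cannot be extended. Let $q>\frac12$, and let the network consist of two parallel edges of cost $1$. Each edge needs capacity $q$, so $T(q)=2q$, while the right side of (3) equals $1$. The theorem does, however, give an approximation, by the argument of [1].

**Theorem 2** (cf. [1, Theorem 2])**.** *In the model of Section II, let $\frac12<q\le1$. Allocating $q$ to each of $P_1$ and $P_2$ is feasible and costs at most $2q\,T(q)\le2\,T(q)$.*

*Proof:* Route $\frac12$ on each path before a failure, and $q$ on a surviving path afterward. Every allocation feasible for $q$ is feasible for $\frac12$, so Theorem 1 gives $T(q)\ge T(\frac12)=\frac12(p_1+p_2)$. Hence $q(p_1+p_2)\le2q\,T(q)$. ∎

The heuristic PP-DPRA of [1] returns the cheapest of several candidates, one of which is the best allocation on a shortest disjoint pair. It therefore satisfies the same bound.

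## VI. CONCLUSION AND FUTURE DIRECTIONS

For $q\le\frac12$, the three-path solution follows from capping the allocation at $1-q$ and checking one inequality on $0/1$ flows. The proof also explains the threshold: $q\le\frac12$ is exactly the condition under which two capped edges can carry the whole demand.

For larger $q$, a cut with two capped edges may fall below one unit. It would be interesting to know whether a different cap, combined with larger systems of disjoint paths, gives a sharper guarantee for PP-DPRA.
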